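# Optimal Control of Local Iterations in Federated Least Squares Is PSPACE-Complete and Hard to Approximate

Claude

*Autonomous unpublished manuscript*

***Abstract*— Federated Learning (FL) on edge devices runs under a time budget. Schemes such as AAFL try to spend this budget well by choosing the number of local iterations of each work node in each round. In this paper, we ask how close an efficient scheme can come to the best choice, for Federated Averaging with exact gradients and a fixed learning rate. For least-squares losses with condition number $\kappa$, one iteration per round matches the best schedule to any fixed accuracy once its budget is multiplied by $O(\kappa)$. We prove that no efficient scheme achieves a factor $\kappa^{1-\gamma}$ for any $\gamma>0$, unless P = NP. Specifically, we consider the problem of deciding whether some schedule removes almost all of the excess loss, or every schedule removes almost none of it with $\kappa^{1-\gamma}$ times the budget. This problem is PSPACE-complete for two nodes when $\kappa$ and the budget may be exponentially large. For many nodes, it is NP-hard even with fixed iteration counts and polynomially bounded parameters. For convex, Lipschitz and smooth losses, any polynomial gap in the budget is NP-hard with two nodes. We also bound the gain of any least-squares schedule by the product of a system factor and a data factor, and show that each factor is nearly attained.**

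***Index Terms*— Federated learning, local iterations, time budget, heterogeneous systems, computational complexity, hardness of approximation.**

## I. Introduction

In Federated Averaging (FedAvg) [2], work nodes run gradient iterations on their own data and a parameter server averages the results. Edge devices differ in speed, and communication takes time. The number of local iterations, which we call the *count*, is therefore a natural quantity to control.

Cheng, Luo, Xiong and Wu [1] turned this into an optimization problem: choose a count for every node so that the best global model found within a time budget has the least loss [1, Eq. (7)]. Their Asynchronous-Adaptive FL (AAFL) scheme replaces the loss by a convergence bound. They observe that exhaustive search grows exponentially with the number of nodes, so they minimize the bound by gradient descent and repeat this in every round. One may hope that a sharper bound or a better search would bring the scheme close to the true optimum.

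In this paper, we show that no efficient scheme can guarantee this unless P = NP. The server may know all losses, all speeds may be constant, and the task may be linear regression. A good schedule can then be faster than one iteration per round by almost the full condition number, yet it is intractable to find out whether such a schedule exists. Our contributions are the following.

- For least squares, we bound the gain of every schedule over one iteration per round. At fixed accuracy it is $O(\min\{\kappa,\Lambda\nu\})$, where $\Lambda$ measures system heterogeneity and communication cost, and $\nu$ measures data heterogeneity (Theorem 1).
- We prove that detecting a gain of $\kappa^{1-\gamma}$ is PSPACE-complete for two least-squares nodes whose parameters are written in binary. This holds with $\Lambda=1$, and also when the nodes must share one count (Theorem 2).
- With many nodes, the same gap is NP-hard for fixed counts, polynomially bounded parameters and $\nu\le2$. Under the Exponential Time Hypothesis (ETH), time exponential in the number of nodes is necessary (Theorem 3).
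- Under the convexity, Lipschitz, smoothness and divergence assumptions of [1], any polynomial gap is NP-hard with two nodes and a polynomial budget. The good schedule uses only the counts 1 and 2 (Theorem 4).

Table I lists the notation. Section II reviews earlier work and Section III defines the problem. Section IV presents the theorems, Section V applies them to control algorithms, and Section VI concludes.

TABLE I
MAIN NOTATION

| Symbol | Meaning |
|---|---|
| $F_i$, $p_i$, $F$ | Local loss, its weight, global loss |
| $\eta$, $G_i$ | Learning rate, one local iteration at node $i$ |
| $\tau_{i,k}$ | Count of node $i$ in round $k$ |
| $c_i$, $b$, $T$ | Time per iteration, time per aggregation, budget |
| $\Delta$ | Duration of the shortest possible round |
| $I$, $\mathcal E(w)$ | Initial excess loss, relative excess loss |
| $\mathrm{OPT}(T)$ | Least value of $\mathcal E$ reachable within time $T$ |
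| $\kappa$, $\Lambda$, $\nu$ | Condition number, system factor, data factor |

## II. Related Work

Adaptive control of a common count was studied in [3] and [4], and [1] allows each node its own count. All three optimize a convergence bound. Unequal counts change the objective that FedAvg minimizes [5], and recent methods tune them jointly with other quantities: aggregation weights are adapted to them in [6], and compression is optimized with local training in [7]. In [8], a single round is treated as an optimal stopping problem, and a theory across rounds is left open. Our results limit what any such method can guarantee about the true multi-round optimum when it controls only the counts.

Existing lower bounds concern worst-case convergence rates. They cover local SGD with a common count [9], [10], a fixed local solver shared by all clients [11], and general methods with unequal computation times [12], [13]. They do not address whether the best schedule for a given instance can be found.

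In control theory, hardness is known for partially observed Markov decision processes [14] and for switching among given matrices [15]. Those reductions choose the transition maps freely. In FedAvg, the maps are averages of powers of convex gradient steps, every node acts in every round, and the same losses define both the dynamics and the objective. In particular, one available schedule always converges to the optimum. To our knowledge, no hardness result was known for the true loss of FedAvg under count control.

We use several classical ideas. The PSPACE reduction starts from Orlin's periodic satisfiability problem [16] and encodes symbols by sums, in the manner of Sidon sets [17]. The NP reductions use the standard graph of a formula [18]. Theorem 1 combines the loss bound for the Widrow–Hoff rule [19] with the source-condition estimate for Landweber iteration [20].

## III. Preliminaries and Definitions

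### A. Loss Function

There are $N$ work nodes with positive weights $p_i$ that sum to one. The global loss $F=\sum_ip_iF_i$ has a minimizer $w^*$. Given the initial model $w_0$, we define

$$I\triangleq F(w_0)-F(w^*)>0,\qquad \mathcal E(w)\triangleq\frac{F(w)-F(w^*)}{I}.$$

We consider two classes of losses.

*Assumption 1 (Least Squares): Each $F_i$ is a convex quadratic that is bounded below and $(1/\eta)$-smooth. The smallest eigenvalue $\mu$ of $\nabla^2F$ is positive.*

*Assumption 2 (Conditions of [1]): Each $F_i$ is convex, $\rho$-Lipschitz and $\beta$-smooth, with $\eta\beta\le1$, and $\|\nabla F_i-\nabla F\|\le\delta$ everywhere.*

Least-squares losses satisfy Assumption 2 on every bounded region.

### B. The FedAvg Algorithm

As in the analysis of [1], gradients are exact. One local iteration is $G_i(w)=w-\eta\nabla F_i(w)$, which is nonexpansive under either assumption. A *schedule* is a choice of integers $\tau_{i,k}\ge1$, and it produces

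$$w_k=\sum_{i}p_i\,G_i^{\tau_{i,k}}(w_{k-1}). \tag{1}$$

A schedule is *fixed* if its counts do not depend on $k$. The *unit schedule* has all counts equal to 1. It is gradient descent on $F$, and we write $v_k$ for its iterates.

### C. Problem Formulation

An iteration at node $i$ takes time $c_i>0$ and an aggregation takes time $b\ge0$. With these times constant and known, the control problem of [1] has the value

$$\mathrm{OPT}(T)\triangleq\min_{K\ge0,\ \{\tau_{i,k}\}}\ \min_{0\le k\le K}\mathcal E(w_k)\quad\text{s.t.}\quad\sum_{k=1}^K\Big(\max_ic_i\tau_{i,k}+b\Big)\le T. \tag{2}$$

Every round lasts at least $\Delta\triangleq b+\max_ic_i$. Under Assumption 1, we define

$$\kappa\triangleq\frac1{\eta\mu},\qquad\Lambda\triangleq\frac{\Delta}{\min_ic_i},\qquad\nu\triangleq\sqrt{1+\frac\Gamma I},$$

where $\Gamma=F(w^*)-\sum_ip_i\min F_i$ is the heterogeneity measure of [21].

Throughout, $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2)$ are arbitrary constants. We may decrease $\varepsilon$ so that $1/\varepsilon$ is an integer.

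*Definition 1 (Gap Problem): The input of GAP is an instance satisfying Assumption 1 and a budget $T$, with all numbers rational and written in binary. The task is to decide which of the following holds, given that one does:*

$$\text{YES: }\ \mathrm{OPT}(T)\le\varepsilon,\qquad\qquad\text{NO: }\ \mathrm{OPT}(\kappa^{1-\gamma}T)\ge1-\varepsilon .$$

## IV. Limits of Iteration Control

We first bound the gain that any schedule can offer. We then show that this gain is hard to detect with two nodes, and finally with polynomial budgets.

### A. The Largest Possible Gain

*Theorem 1: Under Assumption 1, for every $T$ and every $K\ge1$,*

$$\sqrt{\mathcal E(v_K)}\le\min\Big\{e^{-K/\kappa},\ \sqrt{\mathrm{OPT}(T)}+\frac{\Lambda\nu T}{K\Delta}\Big\}. \tag{3}$$

*Hence, for $T\ge\Delta$, the unit schedule reaches $\mathcal E\le\mathrm{OPT}(T)+\varepsilon$ within time $O(\min\{\kappa\ln(1/\varepsilon),\Lambda\nu/\varepsilon\})\,T$.*

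*Proof:* We bound the residuals that an arbitrary schedule accumulates, and show that gradient descent catches up with the resulting displacement. See Appendix A. □

Thus the exponent in Definition 1 cannot be raised above 1. A large gain also requires a large $\Lambda$ or a large $\nu$. The next two subsections show that either one suffices.

### B. Two Work Nodes

A *periodic formula* is a 3-CNF formula $\Phi(u,u')$ in two tuples of variables of equal length. It is *satisfiable* if there are assignments $(u_t)_{t\in\mathbb Z}$ that make $\Phi(u_t,u_{t+1})$ true for all $t$. Deciding this is PSPACE-complete [16].

We first express this problem through sums of consecutive integers. Given $n$ and sets $H\subseteq A$, call a sequence *admissible* if its terms lie in $H$ and every sum of at most $n$ consecutive terms lies in $A$.

*Lemma 1: From $\Phi$ one can compute in polynomial time a polynomially bounded integer $n\ge4$ and sets $H\subseteq A\subseteq\{1,\dots,U\}$, where $J=10n(16n)^6$ and $U=(n+\frac12)J^5$, such that:*

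- *every element of $H$ is within $J^5/(5n)$ of $J^5$;*
- *every element of $A\setminus H$ exceeds $3J^5/2$;*
- *$\Phi$ is satisfiable if and only if there is a two-sided infinite admissible sequence.*

*Proof:* Each term encodes the difference between two consecutive symbols, so that sums telescope. See Appendix B. □

Next we assign a cost to a sequence of counts $\tau_1,\tau_2,\dots$. Put $\tau_k=1$ for $k\le0$. Let $W_{k,j}=\tau_{k-j+1}+\dots+\tau_k$ be the sum over the *window* of length $j$ that ends in round $k$, and let $Z_k$ be the number of rounds $l\le k$ with $\tau_l\ne1$. For a bounded function $\phi$ on the positive integers, define

$$e_k(\phi)\triangleq\sum_{j\ge1}2^{-j}\big[\phi(W_{k,j})-\phi(j)\big].$$

A window of ones contributes nothing, and the windows that contain a given round have total weight $\sum_jj2^{-j}=2$. Therefore

$$|e_k(\phi)|\le2\|\phi\|_\infty,\qquad\sum_{l\le k}|e_l(\phi)|\le4\|\phi\|_\infty Z_k. \tag{4}$$

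*Lemma 2: From $\Phi$ one can compute in polynomial time a polynomially bounded integer $R$, positive integers $\Pi$ and $1/\xi$, and rationals $\lambda_l\in(0,\frac12]$ and $r_l$ for $1\le l\le R$, with $\sum_lr_l^2\ge1$. The function $\phi(t)=\sum_lr_l\lambda_l^t$ satisfies $\|\phi\|_\infty\le\Pi$, and:*

- *if $\Phi$ is satisfiable, some sequence of counts in $\{1,\dots,R\}$ has $e_k(\phi)\le-\xi/4$ for all $k>n$;*
- *otherwise, every sequence of counts has $\sum_{l\le k}e_l(\phi)\ge\xi Z_k/4$ for all $k$.*

*Proof:* We reward long admissible runs slightly, charge every interruption, and interpolate the resulting function by exponentials. See Appendix C. □

We now build two losses for which the cost $e_k$ is the drift of the global model along a nearly flat direction.

*Theorem 2: GAP is PSPACE-complete. It is PSPACE-hard for $N=2$, $p_1=p_2=\frac12$, $\eta=1$ and any fixed $c_1,c_2,b$, on instances with $\nu\le\kappa^{1+\gamma}$. This remains true if both nodes must use the same count in each round.*

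*Proof:*

*1) Membership.* Guess the counts round by round and simulate (1) with polynomially many bits. There are at most exponentially many iterations. Since the maps are nonexpansive, the norms grow at most linearly in their number, and rounding errors only add. We accept if a computed value of $\mathcal E$ is at most $1/2$ within time $T$. Savitch's theorem [22] removes the nondeterminism.

*2) The instance.* Take the output of Lemma 2 and add an index $l=0$ with $\lambda_0=0$. Put $x_l^*=1/(2-\lambda_l)$, and choose $r_0$ so that $\langle r,x^*-\mathbf 1\rangle=0$. The model is $w=(x,z)\in\mathbb R^{R+1}\times\mathbb R$. For a small rational $\theta>0$, let

$$F_1=\frac12\sum_{l=0}^R(1-\lambda_l)x_l^2,\qquad F_2=\frac12\operatorname{dist}(w,\mathcal L)^2,\qquad\mathcal L=\{(\mathbf 1+\theta^2sr,\ \theta s):s\in\mathbb R\}. \tag{5}$$

Both losses are 1-smooth. The map $G_1$ multiplies $x_l$ by $\lambda_l$. The map $G_2$ projects onto the line $\mathcal L$, so the count of node 2 does not affect the iterates.

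Write $\tau_k=\tau_{1,k}$, $z=\theta y$ and $\omega=\theta^2\|r\|^2\le1$. With products taken coordinatewise, (1) becomes

$$s_k=\frac{y_k+\langle r,x_k-x^*\rangle}{1+\omega},\qquad y_{k+1}=\frac{y_k+s_k}2,\qquad x_{k+1}=\frac{\lambda^{\tau_{k+1}}x_k+\mathbf 1+\theta^2s_kr}2. \tag{6}$$

The unit schedule fixes $(x^*,0)$, so this point is $w^*$. With $d=x-x^*$, it follows that

$$4\big(F(w)-F(w^*)\big)=\sum_l(1-\lambda_l)d_l^2+\min_s\big\{\|d-\theta^2sr\|^2+\theta^2(y-s)^2\big\}. \tag{7}$$

Put $\omega'=\theta^2\sum_lr_l^2\frac{1-\lambda_l}{2-\lambda_l}\in[\omega/3,\omega/2]$. For a given $y$, the right side of (7) is least at $s=y/(1+\omega')$ and $d_l=\theta^2sr_l/(2-\lambda_l)$, where it equals $z^2\omega'/(1+\omega')$. This value lies between $z^2\omega/4$ and $z^2\omega/2$. The right side of (7) is also at least $\|d\|^2/2$. Hence $4/\omega\le\kappa\le12/\omega$.

Let $y_0=32\Pi/\varepsilon$, and let the initial $x$ be the minimizer just found for $y=y_0$. Then

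$$\|d_0\|\le\theta^2\|r\|y_0,\qquad 16I\ge(\theta^2\|r\|y_0)^2,\qquad\mathcal E(w)\ge(y/y_0)^2, \tag{8}$$

where from now on $d_k=x_k-x^*$ refers to round $k$.

*3) The drift.* Let $\bar x_k$ solve the last recursion in (6) with $\theta=0$ and $\bar x_0=x^*$. Unrolling gives

$$\bar x_k=\tfrac12\mathbf 1+\tfrac12\sum_{j\ge1}2^{-j}\lambda^{W_{k,j}},\qquad\text{so}\qquad\langle r,\bar x_k-x^*\rangle=e_k/2,$$

where $e_k=e_k(\phi)$. Let $M_k=\max\{y_0,|s_0|,\dots,|s_k|\}$. By (8) and induction, $\|x_k-\bar x_k\|\le\theta^2\|r\|M_k$. Substituting this into (6) yields

$$|s_k|\le|y_k|+|e_k|/2+\omega M_k,\qquad|y_{k+1}-y_k-e_k/4|\le\omega M_k. \tag{9}$$

Together with (4), this gives $M_k\le y_0+2\Pi Z_k+(k+1)\omega M_k$. Whenever $(k+1)\omega\le\frac12$, we therefore have $M_k\le2y_0+4\Pi Z_k$ and

$$\Big|y_{k+1}-y_0-\frac14\sum_{l\le k}e_l\Big|\le(k+1)\,\omega\,(2y_0+4\Pi Z_k). \tag{10}$$

*4) The budget.* Define

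$$K_1=n+\frac{16y_0+8n\Pi}{\xi},\qquad K_2=\Big\lceil\log_2\frac{R+\Pi}{\theta^2}\Big\rceil,\qquad K=K_1+K_2+1,\qquad T=KR\Delta.$$

Choose $\theta$ so that

$$(K+1)\,\omega\,(2y_0+4\Pi K)\le\Pi,\qquad(12/\omega)^{1-\gamma}KR\le\frac{\varepsilon\xi}{64\Pi\omega}. \tag{11}$$

The output of Lemma 2 has polynomial bit length, and $K$ grows only logarithmically in $1/\theta$. So $\theta=2^{-P}$ works for a polynomially bounded $P$. Moreover, $\Gamma\le F(\mathbf 1,0)\le(R+1)/4$ and $16I\ge\omega^2y_0^2/\|r\|^2$. A polynomial increase of $P$ thus also ensures $\nu\le\kappa^{1+\gamma}$.

*5) Unsatisfiable formulas.* By (11), at most $\varepsilon\xi/(64\Pi\omega)$ rounds fit into time $\kappa^{1-\gamma}T$. During these rounds, Lemma 2 and (10) give

$$y_{k+1}\ge y_0+\frac{\xi Z_k}{16}-\frac{\varepsilon\xi}{64\Pi}(2y_0+4\Pi Z_k)\ge(1-\varepsilon/2)\,y_0.$$

By (8), the instance is a NO instance.

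*6) Satisfiable formulas.* Use the counts of Lemma 2 up to the first round $k_1$ with $\sum_{l\le k_1}e_l\le-4y_0$, and use count 1 afterwards. By (4), $k_1\le K_1$ and the sum overshoots $-4y_0$ by at most $2\Pi$. Also $|e_{k_1+j}|\le2^{1-j}\Pi$ for $j\ge1$. Hence every later partial sum is within $4\Pi$ of $-4y_0$.

For $k_1<k\le K$, (9)–(11) now give $|y_k|\le2\Pi$ and $|s_k|\le4\Pi=\varepsilon y_0/8$. In these rounds,

$$\|d_{k+1}\|\le\tfrac12\|d_k\|+\tfrac12\theta^2\|r\|\,|s_k|,$$

and $\|d_{k_1+1}\|\le R+\Pi$. The choice of $K_2$ yields $\|d_K\|\le\varepsilon\theta^2\|r\|y_0/4$. Taking $s=y_K$ in (7) and using (8), we obtain $\mathcal E(w_K)\le\frac{13}{16}\varepsilon^2\le\varepsilon$. When both nodes use these counts, each round lasts at most $R\Delta$. So the instance is a YES instance. □

The instance (5) consists only of a diagonal quadratic and the squared distance to a line. Its difficulty comes from averaging, which makes the global model remember the sums of recent counts. Because a common count suffices, Theorem 2 also covers synchronous control with a count that varies between rounds, as in [3] and [4].

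### C. Polynomial Budgets

We now keep all parameters polynomially bounded. Take an ordinary 3-CNF formula with $m\ge2$ clauses of three literals each. Form a graph with one vertex for each occurrence of a literal, and join two occurrences if they share a clause or are complementary. Add a set $S_0$ of $m-1$ vertices that are joined to all occurrences but not to one another. Number the vertices $1,\dots,n$, where now $n=4m-1$.

For $x\in\mathbb R^n$, let $P_vx$ be obtained by setting $x_v=1$ and $x_u=0$ for all neighbors $u$ of $v$. Let $g(x)=\sum_vx_v-m$, and let $\mathcal P$ be the convex hull of the indicator vectors of independent sets.

*Lemma 3: Replacing $x$ by a convex combination of $x$ and the points $P_vx$ does not increase $\operatorname{dist}(x,\mathcal P)$. If the formula is unsatisfiable, then $g\le-1$ on $\mathcal P$. If it is satisfiable, there is an independent set $S$ of size $m$ such that every vertex outside $S$ has a neighbor in $S$.*

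*Proof:* Adding $v$ to an independent set and deleting its neighbors leaves an independent set. Since $P_v$ is affine, it maps $\mathcal P$ into itself. It is also nonexpansive, and the distance to $\mathcal P$ is convex. This proves the first claim. An independent set has at most $m$ vertices, and one of size $m$ exists exactly when the formula is satisfiable. Such a set is maximal. □

*Theorem 3: GAP is NP-hard on instances with $\eta=1$, $\nu\le2$ and $\Lambda\le\kappa$, in which the dimension, $\kappa$, $T$ and all numerators and denominators are polynomial in $N$. In the YES instances, a fixed schedule reaches $\mathcal E\le\varepsilon$ within time $T$. This holds with one slow node and $b=0$, and also with equal speeds and $b>0$. Under ETH, these instances cannot be decided in time $2^{o(N)}$.*

*Proof:* Node $v$ pulls the model toward $P_vx$. One further node determines almost all of the loss but moves the model very little. See Appendix D. □

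For losses that need not be quadratic, two nodes can imitate all of these nodes.

*Theorem 4: Fix an integer $C\ge1$. Under Assumption 2 with $N=2$, equal weights, $\eta=\beta=1$, $\rho,\delta\le1$, $c_1=c_2=1$ and $b=0$, it is NP-hard to distinguish $\mathrm{OPT}(T)\le\varepsilon$ from $\mathrm{OPT}(T^C)\ge1-\varepsilon$. The losses are given by explicit formulas, $F_1-F_2$ is linear, and $T$ is polynomial in the dimension. In the first case, counts in $\{1,2\}$ suffice.*

*Proof:* The difference of the two counts steers one coordinate, and this coordinate selects the map $P_v$ that acts on the others. See Appendix E. □

## V. Performance of Control Algorithms

An *efficient controller* receives the whole instance and the budget, and outputs the counts of round $k$ in time polynomial in the input length and $k$. On the instances of Theorems 3 and 4, such a controller can compute every iterate and every estimate that AAFL collects.

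*Corollary 1: Assume P $\ne$ NP. No efficient controller reaches $\mathcal E\le1-\varepsilon$ within time $\kappa^{1-\gamma}T$ on every least-squares instance on which a fixed schedule reaches $\mathcal E\le\varepsilon$ within time $T$. No efficient controller reaches $\mathcal E\le1-\varepsilon$ within time $T^C$ on every two-node instance of the type in Theorem 4 with $\mathrm{OPT}(T)\le\varepsilon$.*

*Proof:* Apply Theorem 3 or 4 with $\varepsilon/2$. The enlarged budget allows only polynomially many iterations, so we can simulate the controller and FedAvg in polynomial time, evaluating $\mathcal E$ to within $\varepsilon/8$. The outcome would decide 3-SAT. □

The corollary does not depend on the convergence bound or the search procedure that a scheme uses. Any bound that can be minimized efficiently must, on some instances, miss almost all of the achievable improvement.

These are worst-case statements, and they do not conflict with the gains measured in [1]. Theorem 2 uses an exponentially large budget and condition number. It concerns deciding the value of (2), and does not by itself exclude a controller that spreads exponential work over exponentially many rounds. For this reason, Corollary 1 rests on Theorems 3 and 4.

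## VI. Conclusion and Future Work

We have determined the complexity of choosing local iteration counts under a time budget, for FedAvg with exact gradients. For least squares, the gap problem is PSPACE-complete with two nodes. At fixed accuracy, the budget factor $O(\kappa)$ of the unit schedule has the best exponent that an efficient controller can guarantee, unless P = NP. It remains open whether least squares is hard when the number of nodes is constant and all parameters are polynomially bounded. Randomly generated data and stochastic gradients are further natural cases.

## Appendix A
## Proof of Theorem 1

The first bound in (3) is the usual contraction of gradient descent. For the second, subtract constants so that $F_i=\frac12\|X_iw-y_i\|^2$ and $\min F_i=0$. Then $\eta\|X_i\|^2\le1$ and $F(w_0)=\nu^2I$. Let $X$ stack the matrices $\sqrt{p_i}X_i$, so that $\|X(w-w^*)\|^2=2I\,\mathcal E(w)$.

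Stop an optimal schedule at its best model $w$. Each node performs at most $n=\Lambda T/\Delta$ iterations. Let $u_{i,1},u_{i,2},\dots$ be the residuals of node $i$ at the points where it evaluates gradients, and let $u_i^0=X_iw_0-y_i$. An iteration with residual $u$ changes the squared distance to $w_0$ by

$$-2\eta\langle u,u-u_i^0\rangle+\eta^2\|X_i^\top u\|^2\le-\frac\eta2\|u\|^2+2\eta\|u_i^0\|^2.$$

We sum this inequality and use the convexity of the squared distance at each aggregation. The result is

$$\sum_ip_i\sum_t\|u_{i,t}\|^2\le4n\sum_ip_i\|u_i^0\|^2=8n\nu^2I.$$

By (1), $w_0-w=X^\top q$, where $q$ has the blocks $\eta\sqrt{p_i}\sum_tu_{i,t}$. The Cauchy–Schwarz inequality gives $\|q\|\le2\eta n\nu\sqrt{2I}$. Finally,

$$X(v_K-w^*)=(\mathrm{Id}-\eta XX^\top)^K\big[X(w-w^*)+XX^\top q\big].$$

Since $t(1-\eta t)^K\le1/(e\eta K)$ on $[0,1/\eta]$, we get $\sqrt{\mathcal E(v_K)}\le\sqrt{\mathcal E(w)}+2n\nu/(eK)$. This proves (3). The last claim follows by making either $e^{-K/\kappa}$ or $\Lambda\nu T/(K\Delta)$ at most $\varepsilon/3$. □

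## Appendix B
## Proof of Lemma 1

Let $\Phi$ have $m\ge2$ clauses, and put $n=2m$. Position $k\in\mathbb Z$ stands for clause number $k\bmod m$ applied to $(u_t,u_{t+1})$, where $t=\lfloor k/m\rfloor$. Positions that share a variable are less than $n$ apart.

A *symbol* consists of a *phase* $p\in\mathbb Z_{2n}$ and a satisfying assignment to the variables of clause $p\bmod m$. We identify the symbols with distinct integers in $\{1,\dots,16n\}$. For $1\le j\le n$, let $\mathcal R_j$ contain the pairs $(\alpha,\alpha')$ whose phases are $p$ and $p+j$ for some $p$, and whose assignments agree on shared variables when placed at positions $p$ and $p+j$. Then $\Phi$ is satisfiable exactly when there are symbols with

$$(\alpha_k,\alpha_{k+j})\in\mathcal R_j\qquad\text{for all }k\in\mathbb Z,\ 1\le j\le n. \tag{12}$$

Regard $\mathcal R_1$ as a directed graph. Give its edges distinct numbers $\iota\in\{1,\dots,(16n)^2\}$, and give each edge the phase of its tail. To the edge $(\alpha,\alpha')$ with number $\iota$, assign the vector

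$$(1,\ \iota,\ \iota^2,\ \iota^3,\ \alpha'-\alpha,\ \alpha'^2-\alpha^2).$$

Its entries are at most $Q=(16n)^6$ in absolute value. Let $A_j$ be the set of integer vectors in $[-nQ,nQ]^6$ such that:

- the first entry is $j$;
- the last two entries are $(\alpha'-\alpha,\alpha'^2-\alpha^2)$ for some $(\alpha,\alpha')\in\mathcal R_j$;
- if $j\le3$, the vector is the sum over a directed path with $j$ edges.

Since $J=10nQ$, the additive map $V\mapsto\sum_{l=1}^6V_lJ^{6-l}$ is injective on the integer points of this box. Let $H$ be the image of $A_1$, and let $A$ be the image of $A_1\cup\dots\cup A_n$. The last five entries contribute at most $J^5/(5n)$ for an edge, and at most $J^5/5$ for any vector in the box. This gives the stated size bounds. The box has polynomially many integer points, so both sets can be listed.

If (12) holds, the images of the edges $(\alpha_{k-1},\alpha_k)$ form an admissible sequence.

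Conversely, take a two-sided admissible sequence. Its terms are images of edges. By injectivity, the vectors of any $j\le n$ consecutive edges sum to an element of $A_j$. A multiset of $j\le3$ numbers is determined by its first $j$ power sums. Hence any two consecutive edges, and any three, form a directed path in some order.

It follows that consecutive phases differ by $\pm1$ and that three consecutive phases are distinct, so the sign never changes. Reversal preserves admissibility, so we may assume that the phases increase. The edges then have the form $(\alpha_{k-1},\alpha_k)$, and a sum of $j$ of them ends in $(\alpha_{k+j}-\alpha_k,\alpha_{k+j}^2-\alpha_k^2)$. These two symbols have different phases and are therefore different. The two entries thus determine the pair, and (12) follows. □

## Appendix C
## Proof of Lemma 2

Define

$$L=U^n+n,\qquad\xi=\frac1{4L},\qquad B=2J+4,\qquad R=BU,\qquad\Pi=2^{J+3}.$$

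We have $32RL\le64J^{6n+7}\le2^J$, so

$$4R\,2^{-J}\le\xi/2. \tag{13}$$

An admissible sequence of length $L$ repeats a block of length $n$, and thus yields a periodic admissible sequence. If $\Phi$ is unsatisfiable, all admissible sequences are therefore shorter than $L$.

Write $BH$ and $BA$ for the sets multiplied by $B$, and let $\mathcal X=\{B,\dots,R\}\setminus BA$. Put

$$\psi=\Pi\,\mathbf 1_{\mathcal X}-2(1+\xi)\,\mathbf 1_{BH},\qquad\varphi=\psi-2\cdot\mathbf 1_{\{1\}}.$$

Then $e_k(\varphi)=\mathbf 1[\tau_k\ne1]+e_k(\psi)$.

*1) Satisfiable formulas.* Let $(\tau_k/B)_{k\ge1}$ be admissible, and let $k>n$. Then $W_{k,1}\in BH$, $W_{k,j}\in BA$ for $j\le n$, and $W_{k,j}>R$ for $j>n$. Also $-\sum_j2^{-j}\psi(j)\le3\cdot2^{-J}$. Hence

$$e_k(\varphi)\le1-(1+\xi)+3\cdot2^{-J}\le-\xi/2. \tag{14}$$

*2) Unsatisfiable formulas.* Fix any counts and any $K$, and write $Z=Z_K$. Call round $k$ *penalized* if $W_{k,j}\in\mathcal X$ for some $j\le J$. No round $k\le0$ is penalized. Among the rounds $1,\dots,K$, let $Y$ be the number of penalized rounds and let $Z'$ be the number with $\tau_k\in BH$. Put $Z''=Z-Z'$.

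*Claim 1: A window of length $2\le j\le J$ with sum in $BH$ contains a penalized round.*

If one of its counts is in $\mathcal X$, we are done. Otherwise, the size bounds of Lemma 1 show that each count is below $B$ or in $BH$. The sum is at least $BJ$ and is less than twice any element of $BH$, so exactly one count is in $BH$. Its sum with a neighbor in the window is not a multiple of $B$, and therefore lies in $\mathcal X$.

*Claim 2: $Z'\le L(Y+Z'')$.*

Let $\tau_l\in BH$. Let $i<l$ be the largest index for which $(\tau_i/B,\dots,\tau_l/B)$ is not admissible. Then $i\ge0$ and $l-i<L$. There are three cases.

- If $\tau_i=1$, round $i+1$ is penalized.
- If $\tau_i\in BH$, some window of at most $n$ rounds within $i,\dots,l$ has its sum outside $BA$. This sum is in $\mathcal X$, so the last round of that window is penalized.
- Otherwise, round $i$ is counted by $Z''$.

In every case, one of the $L$ rounds ending at $l$ is counted by $Y$ or $Z''$. This proves the claim.

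If the last $R$ counts up to round $k$ are all 1, then both $e_k(\psi)$ and $\sum_{j\le J}2^{-j}\psi(W_{k,j})$ vanish. There are at most $RZ$ other rounds, and in each of them

$$e_k(\psi)\ge\sum_{j\le J}2^{-j}\psi(W_{k,j})-3\cdot2^{-J}-\Pi\,2^{1-B}=\sum_{j\le J}2^{-j}\psi(W_{k,j})-4\cdot2^{-J}.$$

Now sum the terms $2^{-j}\psi(W_{k,j})$ over $k\le K$ and $j\le J$. The positive terms total at least $8Y$. The negative terms with $j=1$ total $-(1+\xi)Z'$. By Claim 1, the other negative terms total at least $-3\cdot2Y$. Using (13) and Claim 2, in the form $(Y+Z'')/2\ge2\xi Z'$, we obtain

$$\sum_{k\le K}e_k(\varphi)\ge Z''+2Y-\xi Z'-\frac{\xi Z}2\ge\frac{Z''}2+\xi Z'-\frac{\xi Z}2\ge\frac{\xi Z}2. \tag{15}$$

*3) Interpolation.* Let $\lambda_l=l\xi/(32R^2\Pi)$ for $1\le l\le R$. Solve the Vandermonde system $\phi(t)=\varphi(t)$, $1\le t\le R$, for $r_1,\dots,r_R$. This takes polynomial time. Since $\phi(1)=-2$ and $\sum_l\lambda_l\le1$, we have $\sum_lr_l^2\ge1$.

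The sequence $\phi$ obeys the linear recurrence with characteristic polynomial $\prod_l(t-\lambda_l)$. The absolute values of its non-leading coefficients sum to $\prod_l(1+\lambda_l)-1\le\xi/(16\Pi)$. By induction, $|\phi(t)|\le\xi/16$ for all $t>R$. Thus $\|\phi\|_\infty\le\Pi$ and $\|\phi-\varphi\|_\infty\le\xi/16$. Applying (4) to $\phi-\varphi$ turns (14) and (15) into the two claims of the lemma. □

## Appendix D
## Proof of Theorem 3

Use one node for each vertex and one further node $0$, so that $N=4m$. Let $p_0=n^{-C_0}$ for a large integer constant $C_0$. Put $p_v=(1-p_0)/n$ and $\sigma=\varepsilon p_0/(16n^2)$, and define

$$F_0(x)=\frac{g(x)^2}{2n},\qquad F_v(x)=\frac\sigma2\|x-P_vx\|^2,\qquad w_0=\mathbf 1_{S_0}.$$

The map $G_0$ projects onto $\{g=0\}$, and

$$G_v^\tau=(1-\sigma)^\tau\,\mathrm{Id}+\big(1-(1-\sigma)^\tau\big)P_v.$$

The Hessian of $F$ is at least $\sigma/(2n)$ in every direction, and at most $\sigma$ in directions orthogonal to $\mathbf 1$. Hence $1/\sigma\le\kappa\le2n/\sigma$.

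Set $c_v=1$, and take either $(c_0,b)=(1/\sigma,0)$ or $(c_0,b)=(1,1/\sigma-1)$. In both cases $\Delta=\Lambda=1/\sigma\le\kappa$. Let $K=\lceil4n\ln(4n/\varepsilon)\rceil$ and $T=2K\Delta$. Since $\kappa\le32n^3/(\varepsilon p_0)$, a large enough $C_0$ gives

$$2K\kappa^{1-\gamma}\le\frac{\varepsilon}{4np_0}. \tag{16}$$

Measure losses in units of $p_0/(2n)$. Then $F\ge g^2$ everywhere, and $F\le g^2+\varepsilon/4$ within distance 1 of the cube $[0,1]^n$. The cube meets $\{g=0\}$, and $g(w_0)=-1$. So $0\le F(w^*)\le\varepsilon/4$, $|I-1|\le\varepsilon/4$ and $\nu\le2$. Within distance 1 of the cube, it follows that

$$g\le-1+\varepsilon/4\ \Rightarrow\ \mathcal E\ge1-\varepsilon,\qquad\qquad|g|\le\varepsilon/2\ \Rightarrow\ \mathcal E\le\varepsilon. \tag{17}$$

*1) Unsatisfiable formulas.* Let $d_k=\operatorname{dist}(w_k,\mathcal P)$. While $d_k\le1$, node 0 moves its local model by $|g(w_k)|/\sqrt n\le\sqrt n$, whatever its count. Lemma 3 and convexity give $d_{k+1}\le d_k+p_0\sqrt n$. For $k\le\varepsilon/(4np_0)$, we thus have $d_k\le1$ and

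$$g(w_k)\le-1+\sqrt n\,d_k\le-1+\varepsilon/4.$$

By (16) and (17), the instance is a NO instance.

*2) Satisfiable formulas.* Take $S$ from Lemma 3. Give the nodes in $S$ the count $1/\sigma$, and give all other nodes the count 1. Each round lasts at most $2\Delta$.

The round map is affine, and its linear part is symmetric and positive semidefinite. Every coordinate is overwritten by some $P_v$ with $v\in S$, and $1-(1-\sigma)^{1/\sigma}\ge\frac12$. So the linear part has norm at most $1-1/(4n)$. Node 0 and the nodes in $S$ fix $\mathbf 1_S$, and every other node moves it by at most $\sigma\sqrt n$. Therefore

$$|g(w_K)|\le\sqrt n\,\|w_K-\mathbf 1_S\|\le ne^{-K/(4n)}+4n^2\sigma\le\varepsilon/2.$$

By (17), the instance is a YES instance.

Finally, ETH implies that 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ [23], and here $N=4m$. □

## Appendix E
## Proof of Theorem 4

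We may assume that $n$ is large in terms of $C$ and $\varepsilon$. Let $h(t)=t^2/2$ for $|t|\le2$, and $h(t)=2|t|-2$ otherwise. Put $T=n^{10}$, $\zeta=1/(nT^C)$, $a=1/(2n^8)$ and $\delta=2/n^4$. Define

$$f_v(x)=h(x_v-1)+\sum_{u\sim v}h(x_u)\quad(1\le v\le n),\qquad f_0(x)=f_{-1}(x)=\zeta\,h(g(x)).$$

Each $f_j$ is nonnegative, convex, 1-smooth and $2\sqrt n$-Lipschitz. Within distance 1 of the cube, $f_j\le2n$ and $\nabla f_v(x)=x-P_vx$. The model is $w=(s,x)\in\mathbb R\times\mathbb R^n$, with $w_0=(0,\mathbf 1_{S_0})$, and

$$F=a\ln\sum_{j=-1}^n\exp\Big(n^3\big(js-\tfrac{j^2}2\big)+f_j(x)\Big),\qquad F_1=F-\delta s,\qquad F_2=F+\delta s.$$

The function $F$ is convex and coercive, and its Hessian is at most $a(n^8+4n+1)\le1$. Let $\pi_j$ be the share of term $j$ in the sum. Then

$$|\partial_sF|\le\delta/4,\qquad\nabla_xF=a\sum_j\pi_j\nabla f_j.$$

So Assumption 2 holds with $\beta=1$ and $\rho=2\delta$.

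Put $\varpi=(n+1)e^{2n-n^3/4}$. If $|s-j|\le\frac14$ and $x$ is within distance 1 of the cube, then $1-\pi_j\le\varpi$. Measure losses in units of $a\zeta/2$. Then $F\ge2h(g)$ everywhere. For $|s|\le\frac14$ and $x$ within distance 1 of the cube, $F\le2h(g)+2\varpi/\zeta\le2h(g)+\varepsilon/4$. As in Appendix D, (17) follows, with the added condition $|s|\le\frac14$ in its second implication.

*1) Unsatisfiable formulas.* An iteration at either node replaces $x$ by a convex combination of $x$ and the points $P_vx$, plus a vector of norm at most $2a\zeta\sqrt n$. By Lemma 3 and induction, the $x$-parts of all local and global iterates stay within $2a/\sqrt n$ of $\mathcal P$ up to time $T^C$. This holds for every formula. For an unsatisfiable one, it gives $g\le-1+2a$, and hence $\mathrm{OPT}(T^C)\ge1-\varepsilon$.

*2) Satisfiable formulas.* An iteration at node 1 raises $s$ by an amount in $[3\delta/4,5\delta/4]$, and an iteration at node 2 lowers it by such an amount. A round with counts $(2,1)$ therefore raises the global $s$ by an amount in $[\delta/8,7\delta/8]$, and a round with counts $(1,2)$ lowers it by such an amount. By always moving toward a target value, we can reach it and then hold $s$ within $\delta$ of it. The local iterates then stay within $4\delta\le\frac14$ of the target.

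Visit the targets $v\in S$ in increasing order, hold each for $\lceil4\ln n/a\rceil$ rounds, and return to $0$. Traveling takes $O(n^5)$ rounds and moves $x$ by $O(n^5a\sqrt n)=O(n^{-5/2})$ in total.

While $v$ is held, each iteration differs from the nonexpansive map $(1-a)\mathrm{Id}+aP_v$ by at most $4a\sqrt n\,\varpi$. The hold therefore applies $P_v$ up to an error $O(n^{-7/2})$. The composition of the maps $P_v$ for $v\in S$ sends every point to $\mathbf 1_S$, and each of them is nonexpansive. At the end, $\|x-\mathbf 1_S\|=O(n^{-5/2})$ and $|s|\le\delta$, so $\mathcal E\le\varepsilon$ by (17). The total time is $O(n^9\ln n)\le T$. □
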